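\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{SBQ: The Optimal Error of Single-Message Shuffled Summation via Shaped Blanket Quantization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best accuracy for private summation in the single-message shuffle model is known as a power of the number of clients $n$. The known lower bounds do not capture its dependence on the privacy parameters $(\epsilon,\delta)$, and its leading constant is unknown. We determine both. For inputs in the unit ball of $\R^d$, any fixed $d$ and $\epsilon>0$, and $\delta\to0$ with $\log(1/\delta)=o(n)$, the minimax mean squared error is
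\[
(C_d+o(1))\;n^{d/(d+2)}\left(\frac{\log(1/\delta)}{\Xi_d(\epsilon)}\right)^{2/(d+2)},
\]
where $C_d$ and $\Xi_d(\epsilon)$ are given by explicit one-parameter problems. The optimum is attained by Shaped Blanket Quantization (SBQ), an unbiased protocol with $O(\log n)$-bit messages whose noise distribution comes from privacy-aware codebook optimization. The lower bound allows arbitrary messages and arbitrary, possibly biased, decoders. We also find the minimax rate up to universal constants when $d$ grows and $\epsilon$ shrinks with $n$, and the sharp low-privacy constant for locally private estimation on the ball.
\end{abstract}

\section{Introduction and Motivation}

Summing bounded vectors is the basic step of federated aggregation. In the shuffle model~\cite{cheu,bbgn}, clients randomize their inputs and an anonymizing channel permutes the reports before the server sees them. We study the simplest form of this model, in which each client sends one message and there is no shared randomness. That message has two jobs. It must describe its sender's input, and it must occasionally imitate other inputs so that the other clients can hide.

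Previous results fall into three groups. The first identifies the exponent of $n$. Balle, Bell, Gasc\'on and Nissim~\cite{bbgn} round scalars to a uniform grid and apply randomized response. They show that the resulting mean squared error (MSE), of order $n^{1/3}$, is optimal for constant privacy parameters. Asi et al.~\cite{asi} obtain the exponent $d/(d+2)$ for vectors. Neither lower bound grows as $\epsilon$ or $\delta$ decreases. For the usual choice $\delta=n^{-c}$, even the order of the scalar error is therefore undetermined, by a factor $\log^{2/3}n$.

The second group obtains sharp constants in neighboring problems. Shvets~\cite{shvets} treats binary inputs, where nothing has to be quantized. Takagi and Liew~\cite{takagi} treat unbiased vector estimation for $\epsilon=O(\sqrt{\log n/n})$, with matching constants in the limit where each message carries very little information.

The third group designs quantizers for the local model. In their work on SSTQ, Javanmard, Woodruff and Mirrokni~\cite{sstq} regard a codebook as a list of labels whose values may cluster or repeat. Flat randomized response on the labels then produces non-uniform noise on the values. They choose the values by balancing a local rounding loss against a quadratic penalty on all codewords.

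We bring this idea to the shuffle model. There the input-independent noise is called the privacy blanket, and we treat the blanket as a codebook to be optimized. A worst-case version of the rounding-plus-penalty objective turns out to give the exact first-order error of the best protocol of any kind.

\begin{table}[htpb]
\centering
\caption{Worst-case MSE for the sum of $n$ vectors in the unit ball. Here $\Lambda=\log(1/\delta)$ and $L=n\epsilon^2/\Lambda$. See Remark~\ref{rem:dim} on the factor $d$ in the second row.}
\begin{tabular}{lcc}
\toprule
\textbf{Result} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Balle et al.~\cite{bbgn}, $d=1$ & $O(n^{1/3}\Lambda^{2/3}\epsilon^{-4/3})$ & $\Omega(n^{1/3})$\\
Asi et al.~\cite{asi} & $O_\delta(d\,n^{d/(d+2)}\epsilon^{-4/(d+2)})$ & $\Omega(d\,n^{d/(d+2)})$\\
Theorem~\ref{thm:main}, fixed $d,\epsilon$ & \multicolumn{2}{c}{$(C_d+o(1))\,n^{d/(d+2)}(\Lambda/\Xi_d(\epsilon))^{2/(d+2)}$}\\
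Theorem~\ref{thm:rate}, all $d$, $\epsilon\le1$ & \multicolumn{2}{c}{$\Theta\big(\min\{n^2,\ n/(L^{2/(d+2)}-1)\}\big)$}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{The exact first-order error:} We construct SBQ (Theorem~\ref{thm:sbq}) and prove that no single-message protocol has a smaller leading term (Theorem~\ref{thm:main}). For scalars and small $\epsilon$, it has about half the error of the uniform-grid protocol, however that protocol is tuned. The gain is unbounded as $\epsilon$ grows (Corollary~\ref{cor:grid}).
\item \textbf{A rate for all dimensions:} We determine the joint dependence on $n,d,\epsilon,\delta$ up to universal constants (Theorem~\ref{thm:rate}). Subsampled Kashin quantization is rate-optimal whenever $d\gtrsim\log L$ and nontrivial accuracy is possible.
\item \textbf{A sharp constant in the local model:} The same codebook is optimal under local differential privacy as $\epsilon\to\infty$ (Theorem~\ref{thm:local}).
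\end{itemize}

\subsection{Distinctions from Prior Blanket and Codebook Designs}

First, the blankets of~\cite{bbgn,asi} are uniform, and the average-case surrogate of~\cite{sstq} draws codewords toward the origin. The minimax codebook is densest near the \emph{boundary}. A boundary input suffers most from a blanket message, so it has to be compensated with finer rounding.

Second, those schemes round to adjacent grid points or codewords. SBQ rounds with a continuous kernel that depends on $\epsilon$. At a given variance, this kernel needs the thinnest blanket.

Third, our converse reads the likelihood ratio of the optimal protocol as an attack and runs it against an arbitrary protocol. This is how it recovers the dependence on $\epsilon$ and $\delta$ without losing a constant.

\section{Related Work and Mathematical Preliminaries}
\subsection{Related Work}

\textbf{Blankets and Amplification.} The blanket decomposition and the likelihood-ratio formula in our privacy proof come from~\cite{bbgn}. Feldman, McMillan and Talwar~\cite{fmt} give a general amplification theorem, which we use for Theorem~\ref{thm:rate}.

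\textbf{Single-Message Lower Bounds.} Cheu et al.~\cite{cheu} show that a shuffle-private randomizer is locally private with parameter $\epsilon+\log n$. The reduction to additive decoders under an i.i.d.\ prior is due to~\cite{bbgn}. We combine it with a minimax argument. Ghazi et al.~\cite{ghazi} prove an $\Omega(\log n)$ bound for binary counting with polynomially small $\delta$. In high dimension we pass from mutual information to estimation error, following Duchi and Rogers~\cite{dr} and Barnes and \"Ozg\"ur~\cite{bo}.

\textbf{Local Mechanisms and Quantization.} Piecewise mechanisms~\cite{wang,zhao} combine a window around the input with a uniform background. Park, Yoon and Lee~\cite{park} find the optimal unbiased scalar mechanism for $\epsilon\le0.712$, and list larger $\epsilon$ and $d$-dimensional balls as future work. Describing a fine codebook by its point density goes back to Panter and Dite~\cite{pd}. Subsampled Kashin quantization with randomized response is due to Chen, Kairouz and \"Ozg\"ur~\cite{sqkr} and also underlies~\cite{sstq}.

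\subsection{Mathematical Preliminaries}

Let $B$ be the closed unit ball of $\R^d$ and $|\cdot|$ the Euclidean norm. We write $Pf=\int f\,dP$, and
\[
\lambda=e^\epsilon,\qquad \Lambda=\log(1/\delta).
\]

\begin{definition}[Single-message protocol]
A randomizer is a Markov kernel $x\mapsto Q_x$ from $B$ to a measurable space. On a dataset $(x_1,\dots,x_n)\in B^n$, the clients draw $Z_i\sim Q_{x_i}$ independently. The server's view is a uniformly random permutation of these messages. The randomizer is $(\epsilon,\delta)$-shuffle-private if, for any two datasets differing in one entry and any measurable $\psi$ with values in $[0,1]$,
\begin{equation}\label{eq:dp}
\E\,\psi(\mathrm{view})\le\lambda\,\E\,\psi(\mathrm{view}')+\delta .
\end{equation}
A protocol consists of a randomizer and an estimate $\hat s$ computed from the view. Its MSE is the supremum over datasets of $\E|\hat s-\sum_ix_i|^2$. The infimum over all $(\epsilon,\delta)$-shuffle-private protocols is denoted $\MSE^*$.
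\end{definition}

By the \emph{standard regime} we mean that $d\ge1$ and $\epsilon>0$ are fixed, $n\to\infty$, $\Lambda\to\infty$ and $\Lambda=o(n)$. It includes $\delta=n^{-c}$ for every $c>0$.

\section{Shaped Blanket Quantization (SBQ)}

\noindent\textbf{The Rounding Kernel.} Define
\[
G(s)=2-e^s-e^{-\lambda s},\qquad D(s)=-G'(s)=e^s-\lambda e^{-\lambda s},\qquad H(s)=se^s-e^s+1 .
\]
The function $D$ increases from $1-\lambda$ to $\infty$ on $[0,\infty)$ and vanishes at $s_0=\epsilon/(1+\lambda)$. For $\beta>0$, let
\[
u_\beta(z)=D^{-1}\big(\max\{\beta(1-|z|^2),\,1-\lambda\}\big),\qquad z\in\R^d .
\]
This function is continuous, radial and nonnegative. It vanishes for $|z|\ge r$, where $r^2=1+(\lambda-1)/\beta$. Equivalently,
\begin{equation}\label{eq:Du}
D(u_\beta(z))=\beta\big(1-\min\{|z|^2,r^2\}\big).
\end{equation}

\begin{lemma}[Optimal kernel]\label{lem:kernel}
There is a unique $\beta>0$ with $\int(|z|^2-1)u_\beta(z)\,dz=0$. For this $\beta$, write $u=u_\beta$ and
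\[
\Xi=\Xi_d(\epsilon):=\int_{\R^d}G(u(z))\,dz .
\]
Then $\Xi=\int[H(u)+H(-\lambda u)]>0$. Moreover, $\int G(v)\le\Xi$ for every bounded, compactly supported $v\ge0$ with $\int(|z|^2-1)v\le0$.
\end{lemma}

From now on $\beta$ and $r$ refer to this $u$. The probability density $u/\!\int\! u$ has mean zero and second moment one. The length scale of the problem is
\begin{equation}\label{eq:t}
t=\left(\frac{\Lambda}{n\,\Xi}\right)^{1/(d+2)} .
\end{equation}

\noindent\textbf{The SBQ Algorithmic Pipeline.} The protocol takes as input a \emph{profile} $w$, which is an even, positive, continuous function on a neighborhood of $B$. Input $x$ is rounded with variance $t^2w(x)$. We choose $w$ in Section~\ref{sec:opt}. For a small slack $\eta>0$, the blanket and its total mass are
\[
\rho(z)=(1+\eta)\,t^2\,w(z)^{-d/2}\,\mathbf 1\{|z|\le1+\eta\},\qquad \gamma=\int\rho=O(t^2).
\]
A codebook with local spacing proportional to $\sqrt w$ has point density proportional to $w^{-d/2}$. A draw from $\rho/\gamma$ is therefore the continuum version of a uniformly random label.

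\begin{algorithm}[h]
\caption{SBQ Client Encoding and Server Decoding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x\in B$, a public profile $w$ and a slack $\eta$.
\STATE \textbf{Kernel rounding:} Draw $\xi\sim u/\!\int\! u$ and set $Y=x+t\sqrt{w(x)}\,\xi$.
\STATE \textbf{Shaped randomized response:} With probability $\gamma$, replace $Y$ by a draw from $\rho/\gamma$.
\STATE \textbf{Discretization:} Round each coordinate of $Y$ without bias to an adjacent multiple of $\eta t$, and send the result $Z$.
\STATE \textbf{Server:} Output $\hat s=(1-\gamma)^{-1}\sum_iZ_i$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Guarantees.} The error of SBQ is governed by
\begin{equation}\label{eq:loss}
\cL(w)=\max_{x\in B}\left[w(x)+\int_B|z-x|^2\,w(z)^{-d/2}\,dz\right].
\end{equation}

\begin{theorem}[Privacy and MSE of SBQ]\label{thm:sbq}
Fix a profile $w$ and $\tau>0$, and then a sufficiently small $\eta>0$. In the standard regime, for all large $n$, SBQ is $(\epsilon,\delta)$-shuffle-private and unbiased, and its MSE is at most $(\cL(w)+\tau)\,nt^2$. Each message has $\frac d{d+2}\log_2(n/\Lambda)+O(1)$ bits.
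\end{theorem}

Lemma~\ref{lem:kernel} and Theorem~\ref{thm:sbq} are proved in Appendix~\ref{app:sbq}.

\section{Minimax Privacy-Aware Codebook Optimization}\label{sec:opt}

Like the objective of~\cite{sstq}, the loss~\eqref{eq:loss} adds a rounding term to a quadratic penalty on the whole codebook. Because it is a maximum over $x$, we look for profiles that make the bracket constant.

\begin{definition}[Equalizing profiles]
For $a>1$ and $k\in\{0,2\}$, let $J_k(a)=\int_B|z|^k(a^2-|z|^2)^{-d/2}dz$ and $m_a=J_0(a)^{2/(d+2)}$. Define
\[
w_a(z)=m_a(a^2-|z|^2),\qquad C_d(a)=m_a\left(a^2+\frac{J_2(a)}{J_0(a)}\right),\qquad C_d=\inf_{a>1}C_d(a).
\]
\end{definition}

Since $\int_Bw_a^{-d/2}=m_a$, the terms in $|x|^2$ cancel in~\eqref{eq:loss}, and $\cL(w_a)=C_d(a)$. The bound $J_0(a)\ge\vol(B)a^{-d}$ shows that $C_d>0$. Our main theorem states that these profiles are optimal among all protocols.

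\begin{theorem}[Optimal error of single-message summation]\label{thm:main}
In the standard regime,
\[
\MSE^*=(C_d+o(1))\;n^{d/(d+2)}\left(\frac{\log(1/\delta)}{\Xi_d(\epsilon)}\right)^{2/(d+2)} .
\]
\end{theorem}

The right side is $(C_d+o(1))nt^2$, so the upper bound is Theorem~\ref{thm:sbq} with $w=w_a$. The lower bound is proved in Appendix~\ref{app:lower}. We show that if inputs in a region are reported accurately, then every client must send messages to that region with a certain minimum probability. These messages use up part of each client's error budget. The local reports must then be even more accurate, which in turn requires a thicker blanket. Iterating this argument leads to one of the profiles $w_a$.

\medskip
\noindent\textbf{The Scalar Case.} For $d=1$, the blanket is a truncated arcsine law. Substituting $a=1/\sin\theta$ gives
\[
C_1=\inf_{0<\theta<\pi/2}\frac{(2\theta)^{2/3}}{\sin^2\theta}\left(\frac32-\frac{\sin2\theta}{4\theta}\right).
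\]
Numerically, $C_1\approx2.798$, attained near $a=1.097$.

\begin{corollary}[Gain over the uniform grid]\label{cor:grid}
Let $d=1$. In the standard regime, every private choice of grid size and response probability in the protocol of~\cite{bbgn}, scaled to $[-1,1]$, has MSE at least
\[
\big(3(4/3)^{2/3}-o(1)\big)\,n^{1/3}\left(\frac{\Lambda}{2G(s_0)}\right)^{2/3}.
\]
The limiting ratio of $\MSE^*$ to this bound is below $0.51$ for all small $\epsilon$, and is $O(e^{-2\epsilon/9})$ as $\epsilon\to\infty$.
\end{corollary}

The proof, in Appendix~\ref{app:grid}, also shows that $\Xi_1(\epsilon)\sim\frac{5\sqrt5}{12}\epsilon^2$ as $\epsilon\to0$. In that limit the Epanechnikov kernel~\cite{epan} is asymptotically optimal.

\section{Dimension Scalability: A Rate with Universal Constants}

We now let $d$ and $\epsilon$ vary with $n$.

\begin{theorem}[Minimax rate in every dimension]\label{thm:rate}
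There is a universal constant $L_0$ with the following property. Let $d\ge1$, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/n$, and suppose that $L:=n\epsilon^2/\Lambda\ge L_0$. Then, up to universal constant factors,
\[
\MSE^*\asymp\min\left\{n^2,\ \frac{n}{L^{2/(d+2)}-1}\right\}.
\]
\end{theorem}

The second term has order $nL^{-2/(d+2)}$ when $d\lesssim\log L$, and order $nd/\log L$ when $d\gtrsim\log L$. The upper bound assembles known components, and the new part is the matching lower bound. Both are proved in Appendix~\ref{app:rate}.

\begin{remark}\label{rem:dim}
The bound $\Omega(d\,n^{d/(d+2)})$ of~\cite{asi} has to be read for fixed $d$, since the estimate $\hat s=0$ has error at most $n^2$ in every dimension. Theorem~\ref{thm:rate} shows that no factor $d$ is present when $d\lesssim\log L$.
\end{remark}

\section{Application to the Local Model}

A randomizer $P$ is $\epsilon$-locally private if $P_x\le\lambda P_y$ for all $x,y\in B$. Let $V_d(\epsilon)$ be the infimum of $\sup_{x\in B}\int|z-x|^2dP_x(z)$ over such randomizers with outputs in $\R^d$.

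\begin{theorem}[Sharp low-privacy constant]\label{thm:local}
Let $\nu_d=\vol(B)(1+2/d)^{d/2}$. For fixed $d$, as $\epsilon\to\infty$,
\[
V_d(\epsilon)=(C_d+o(1))\,(\nu_de^\epsilon)^{-2/(d+2)} .
\]
The same holds if the output is required to be unbiased.
\end{theorem}

For $d=1$ this is about $1.222\,e^{-2\epsilon/3}$. The best constant profile, which corresponds to a tuned piecewise mechanism, gives $2^{2/3}\approx1.587$ in place of $1.222$. The theorem answers the question of~\cite{park} for balls to first order in the low-privacy limit. Its proof is in Appendix~\ref{app:local}.

\bigskip
\noindent\textbf{Conclusion and Limitations.} The optimal error of single-message summation factors into a codebook constant $C_d$, which depends only on the domain, and a kernel constant $\Xi_d(\epsilon)$, which carries the dependence on $\epsilon$. The sharp result is asymptotic and requires $\delta\to0$. We do not determine the constant for fixed $\delta$ or for growing $d$. The shuffle lower bounds concern the model of~\cite{bbgn}, with a common randomizer and no shared randomness.

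\appendix

\section{Proofs for the SBQ Mechanism}\label{app:sbq}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $F(\beta)=\int(|z|^2-1)u_\beta$, a continuous function of $\beta$. As $\beta$ grows, $u_\beta(z)$ strictly increases for $|z|<1$ and does not increase for $|z|>1$. Hence $F$ is strictly decreasing. As $\beta\downarrow0$, we have $u_\beta\to s_0>0$ everywhere, so $F\to+\infty$. As $\beta\to\infty$, we have $u_\beta\to\infty$ on $|z|<1$, so $F\to-\infty$. Thus $F$ has a unique zero.

Direct expansion gives
\begin{equation}\label{eq:HG}
H(s)+H(-\lambda s)=G(s)+sD(s).
\end{equation}
By~\eqref{eq:Du}, $\int uD(u)=\beta\int(1-|z|^2)u=0$. Therefore $\Xi=\int[H(u)+H(-\lambda u)]$. This is positive because $H(s)>0$ for $s\ne0$.

Finally, $G$ is concave, and the definition of $u_\beta$ is a first-order optimality condition. For every $\beta>0$ and every $z$,
\begin{equation}\label{eq:lagr}
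u_\beta(z)\ \text{ maximizes }\ s\mapsto G(s)-\beta(|z|^2-1)s\ \text{ over } s\ge0 .
\end{equation}
Integrating at the zero of $F$ gives $\int G(v)\le\Xi+\beta\int(|z|^2-1)v\le\Xi$. \qed

\subsection{Proof of Theorem~\ref{thm:sbq}}

Let $h_x=t\sqrt{w(x)}$. The kernel step has density $f_x(z)=u((z-x)/h_x)/(h_x^d\int u)$. Since $t\to0$, for large $n$ we have $\gamma<1$, and every $f_x$ is supported where $\rho>0$.

\textbf{Part 1: Utility.} Both $u$ and $\rho$ are even, so $\E Z=(1-\gamma)x$ and $\hat s$ is unbiased. The variance of one message is at most
\[
\E|Z-x|^2\le t^2\left[w(x)+(1+\eta)\int_{|z|\le1+\eta}|z-x|^2w(z)^{-d/2}dz+\frac{d\eta^2}4\right].
\]
For small $\eta$, the bracket is at most $\cL(w)+\tau/2$ for all $x\in B$. The messages are independent and $\gamma\to0$, which gives the MSE bound. There are $O((\eta t)^{-d})$ possible messages, which gives the bit count.

\textbf{Part 2: Privacy.} Discretization is post-processing, so we ignore it. Suppose one client changes its input from $x$ to $x'$. If this client draws from the blanket, the two views have the same law. We may therefore condition on its using the kernel.

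Let $N\sim\mathrm{Bin}(n-1,\gamma)$. Let $U_x$ be a uniformly permuted list of $N$ independent draws from $\rho/\gamma$ and one draw from $f_x$. The view can be simulated from $U_x$ and the other inputs: choose a uniform $N$-subset of the other clients as the blanket senders, generate the remaining messages, and shuffle. It therefore suffices to compare $U_x$ with $U_{x'}$.

Put $\theta=(1+\eta)t^{d+2}\int u$, and on the support of $\rho$ let
\[
\ell_x(z)=\frac{\theta f_x(z)}{\rho(z)}=\left(\frac{w(z)}{w(x)}\right)^{d/2}u\!\left(\frac{z-x}{h_x}\right).
\]
Given $N=k$, the density of $U_x$ with respect to $(\rho/\gamma)^{\otimes(k+1)}$ is $\frac{\gamma}{\theta(k+1)}\sum_i\ell_x(z_i)$. It exceeds $\lambda$ times the density of $U_{x'}$ only on the event
\[
\mathcal E=\Big\{\sum_i(\ell_x-\lambda\ell_{x'})(z_i)>0\Big\}.
\]
So it is enough to show $\Pr[U_x\in\mathcal E]\le\delta$. The exponential Markov inequality gives
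\begin{equation}\label{eq:chernoff}
\Pr[U_x\in\mathcal E]\le e^{\sup\ell_x}\left(1+\int(e^{\ell_x-\lambda\ell_{x'}}-1)\rho\right)^{n-1}.
\end{equation}
Because $(e^{\ell_x}-1)(e^{-\lambda\ell_{x'}}-1)\le0$, the integral is at most
\[
\int(e^{\ell_x}-1)\rho+\int(e^{-\lambda\ell_{x'}}-1)\rho .
\]
In the first term substitute $z=x+h_x\xi$. Then $\rho(z)\,dz=(1+\eta)t^{d+2}(w(x)/w(z))^{d/2}d\xi$, and $w(z)/w(x)\to1$ uniformly over $x\in B$ and $|\xi|\le r$. Treat the second term in the same way. Uniformly in $x$ and $x'$, the sum equals
\[
(1+\eta)t^{d+2}\left(\int(e^u+e^{-\lambda u}-2)+o(1)\right)=-(1+\eta+o(1))\frac\Lambda n .
\]
Since $\sup\ell_x=O(1)$ and $\Lambda\to\infty$, the right side of~\eqref{eq:chernoff} is at most $\exp(O(1)-(1+\eta+o(1))\Lambda)$. This is at most $\delta$ for large $n$. \qed

\section{Proof of the Sharp Lower Bound}\label{app:lower}

\subsection{Reduction to a Single Message}

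\begin{lemma}\label{lem:reduce}
Suppose an $(\epsilon,\delta)$-shuffle-private protocol has MSE at most $nv$, and let $v'>v$. Then there is an $(\epsilon,\delta)$-shuffle-private randomizer $P$ with outputs in $B$ such that $\int|z-x|^2dP_x(z)\le v'$ for every $x\in B$.
\end{lemma}

\begin{proof}
Let $Q$ be the protocol's randomizer and let $F\subset B$ be a finite $\tau$-net. For a measurable map $g$ from messages to $B$, let $R_g(x)=\int|g(z)-x|^2dQ_x(z)$ for $x\in F$.

Draw the inputs i.i.d.\ from any prior $\pi$ on $F$. Given the unshuffled messages, the inputs are still independent. The Bayes risk of their sum is thus $n\sum_x\pi(x)R_g(x)$, where $g$ is the posterior mean of one input given its message. The protocol's estimate cannot do better, so $\sum_x\pi(x)R_g(x)\le v$ for this $g$.

The set of vectors in $\R^F$ that dominate some $R_g$ is convex, because the squared loss is convex in $g$. Suppose it missed the open convex set of vectors with all entries below $v+\tau$. A separating hyperplane would then give a prior with $\sum_x\pi(x)R_g(x)\ge v+\tau$ for every $g$, a contradiction. Hence some $g$ has $R_g<v+\tau$ throughout $F$.

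Let $\bar x$ be the point of $F$ nearest to $x$, with ties broken in a fixed order. Let $P_x$ be the law of $g(Z)$ for $Z\sim Q_{\bar x}$. Privacy is preserved, and the risk is at most $(\sqrt{v+\tau}+\tau)^2$, which is at most $v'$ for small $\tau$.
\end{proof}

\subsection{An Exponential Test}

The next lemma is a converse to~\eqref{eq:chernoff}. Its proof uses Cram\'er's change of measure.

\begin{lemma}\label{lem:test}
Fix $b,\eta>0$. In the standard regime, let $P$ be $(\epsilon,\delta)$-shuffle-private and let $\varphi$ be measurable with $|\varphi|\le b$. Suppose that $nP_yH(\varphi)\le(1-\eta)\Lambda$ for some $y\in B$. Then, for all $x,x'\in B$,
\[
P_xe^\varphi\le\lambda P_{x'}e^\varphi+o(1),
\]
where the $o(1)$ term is uniform in $P,\varphi,x,x',y$.
\end{lemma}

\begin{proof}
Since $H'(s)=se^s$, we have $H(s)\ge e^{-b}s^2/2$ for $|s|\le b$. Hence $P_y\varphi^2=O(\Lambda/n)$, and $M:=P_ye^\varphi=1+o(1)$. Let $\tilde P=e^\varphi P_y/M$. Let $S$ be the sum of $\varphi$ over $n-1$ independent draws from $\tilde P$. It has mean $\mu=(n-1)\tilde P\varphi$ and variance $O(\Lambda)$.

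Set $T=\mu+\Lambda^{2/3}+b$ and $\psi(s)=e^{s-T}\mathbf 1\{s\le T\}\in[0,1]$. On the dataset $(y,\dots,y,x)$,
\[
\E\,\psi\Big(\sum_{i=1}^n\varphi(Z_i)\Big)=\kappa\int e^{\varphi(z)}\Pr[S+\varphi(z)\le T]\,dP_x(z),\qquad \kappa:=M^{n-1}e^{-T}.
\]
By Chebyshev's inequality, the probability in the integrand is $1-O(\Lambda^{-1/3})$. Comparing with the dataset $(y,\dots,y,x')$ through~\eqref{eq:dp} gives
\[
(1-O(\Lambda^{-1/3}))\,P_xe^\varphi\le\lambda P_{x'}e^\varphi+\delta/\kappa .
\]
Using $M\log M\ge M-1$, we have
\[
\tilde P\varphi-\log M=\frac{P_y(\varphi e^\varphi)-M\log M}{M}\le\frac{P_yH(\varphi)}M .
\]
It follows that $\log(1/\kappa)\le(1-\eta)\Lambda/M+\Lambda^{2/3}+b$. Thus $\delta/\kappa\le e^{-\eta\Lambda+o(\Lambda)}\to0$. Since $P_xe^\varphi\le e^b$, the lemma follows.
\end{proof}

\subsection{Accuracy Forces a Blanket}

Consider a sequence of randomizers $P$ with outputs in $\R^d$, and scales $t\to0$, such that for a constant $V>0$,
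\begin{equation}\label{eq:risk}
\int|z-x|^2dP_x(z)\le Vt^2\qquad\text{for all }x\in B .
\end{equation}
Limits below are taken along this sequence. The local part of the error is
\[
\sigma_R(x)=\int\min\{|z-x|^2/t^2,\,R^2\}\,dP_x(z).
\]

\begin{definition}
A continuous function $w:B\to(0,\infty)$ is an \emph{envelope} if, for every fixed $R>0$,
\[
\limsup\ \sup_{x\in B}\,(\sigma_R(x)-w(x))\le0 .
\]
The sequence has the \emph{covering property} if, for every envelope $w$ and every open cube $K\subset B$,
\[
\liminf\ \inf_{y\in B}\,t^{-2}P_y(K)\ge\vol(K)\,\big(\sup_Kw\big)^{-d/2}.
\]
\end{definition}

\begin{lemma}\label{lem:cover}
In the standard regime, with $t$ as in~\eqref{eq:t}, every sequence of $(\epsilon,\delta)$-shuffle-private randomizers satisfying~\eqref{eq:risk} has the covering property.
\end{lemma}

\begin{proof}
Suppose the property fails for $w$ and $K$. Then there are a closed cube $K'\subset K$ and constants $W>\sup_Kw$ and $\eta\in(0,1/4)$ such that, along a subsequence and for some $y=y_n$,
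\[
t^{-2}P_y(K)\le(1-4\eta)\vol(K')\,W^{-d/2}.
\]
Let $h=t\sqrt W$ and $u_x(z)=u((z-x)/h)$. For large $n$, the support of $u_x$ lies in $K$ for every $x\in K'$.

\textbf{Step 1: Two poorly covered inputs.} Define
\[
A_+(x)=\frac n\Lambda P_yH(u_x),\qquad A_-(x)=\frac n\Lambda P_yH(-\lambda u_x).
\]
Both are nonnegative. By Fubini's theorem and Lemma~\ref{lem:kernel},
\[
\int_{K'}(A_++A_-)\,dx\le\frac n\Lambda h^d\,\Xi\,P_y(K)=W^{d/2}t^{-2}P_y(K)\le(1-4\eta)\vol(K').
\]
By Markov's inequality, the subset of $K'$ on which $A_++A_-\le1-2\eta$ has volume at least $2\eta\vol(K')$. Split it into $\lceil1/\eta\rceil$ parts, on each of which $A_+$ varies by at most $\eta$. The largest part has volume bounded below independently of $n$. It therefore contains points $x,x'$ with $|x-x'|\ge c$, for a constant $c>0$. These points satisfy
\begin{equation}\label{eq:pair}
A_+(x)+A_-(x')\le1-\eta,\qquad A_+(x')+A_-(x)\le1-\eta .
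\end{equation}

\textbf{Step 2: Testing in both directions.} Let $\varphi=u_x-\lambda u_{x'}$. For large $n$ the two supports are disjoint, so $H(\varphi)=H(u_x)+H(-\lambda u_{x'})$. By~\eqref{eq:pair}, Lemma~\ref{lem:test} applies with $b=\lambda\sup u$. By~\eqref{eq:risk}, $P_x$ gives mass $o(1)$ to the support of $u_{x'}$, and $P_{x'}$ gives mass $o(1)$ to the support of $u_x$. Hence
\[
P_xe^{u_x}\le\lambda P_{x'}e^{-\lambda u_{x'}}+o(1).
\]
The same inequality holds with $x$ and $x'$ exchanged. Adding the two gives
\begin{equation}\label{eq:sum}
P_xD(u_x)+P_{x'}D(u_{x'})\le o(1).
\end{equation}

\textbf{Step 3: Contradiction.} By~\eqref{eq:Du} and the envelope property,
\[
P_xD(u_x)=\beta\left(1-\frac{\sigma_{r\sqrt W}(x)}W\right)\ge\beta\left(1-\frac{\sup_Kw}W\right)-o(1),
\]
and likewise for $x'$. The constant on the right is positive, which contradicts~\eqref{eq:sum}.
\end{proof}

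\subsection{From the Blanket to the Codebook Constant}

\begin{lemma}\label{lem:fixed}
If a sequence satisfies~\eqref{eq:risk} and has the covering property, then $V\ge C_d$.
\end{lemma}

\begin{proof}
Fix $V'>V$, and define
\[
\cT w(y)=V'-\int_B|z-y|^2w(z)^{-d/2}dz .
\]

\textbf{Step 1: If $w$ is an envelope, then so is $\cT w$, and $\cT w\ge V'-V$.} By~\eqref{eq:risk},
\[
\sigma_R(y)+t^{-2}\int(|z-y|^2-R^2t^2)_+\,dP_y(z)\le V .
\]
Take finitely many disjoint open cubes $K_j\subset B$. By the covering property, the second term is at least
\[
\sum_j\operatorname{dist}(y,K_j)^2\,\vol(K_j)\,\big(\sup_{K_j}w\big)^{-d/2}-o(1),
\]
uniformly in $y\in B$. Let the $K_j$ be the cubes of a grid that lie inside $B$. As the mesh tends to zero, this sum converges to $\int_B|z-y|^2w(z)^{-d/2}dz$, uniformly in $y$. Therefore
\[
\limsup\ \sup_{y\in B}\,\big(\sigma_R(y)-\cT w(y)\big)\le V-V'.
\]
Since $\sigma_R\ge0$, both claims follow.

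\textbf{Step 2: Iteration.} The constant $w_0=V'$ is an envelope by~\eqref{eq:risk}. Let $w_{k+1}=\cT w_k$. The map $\cT$ preserves order and $w_1\le w_0$, so the sequence decreases. By Step 1, it stays at least $V'-V$. By induction, $w_k(y)=\alpha_k-\mu_k|y|^2$, with
\[
\mu_{k+1}=\int_Bw_k^{-d/2},\qquad \alpha_{k+1}=V'-\int_B|z|^2w_k^{-d/2}.
\]
The limit $w(y)=\alpha-\mu|y|^2$ is positive on $B$ and satisfies the same two equations. In particular $\alpha>\mu>0$, so $a=\sqrt{\alpha/\mu}>1$. The first equation reads $\mu=\mu^{-d/2}J_0(a)$, which means $\mu=m_a$. The second then gives
\[
V'=m_aa^2+m_a^{-d/2}J_2(a)=C_d(a)\ge C_d .
\]
Now let $V'\downarrow V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. Let $V>\liminf\MSE^*/(nt^2)$. Along a subsequence, Lemma~\ref{lem:reduce} gives shuffle-private randomizers satisfying~\eqref{eq:risk}. Lemmas~\ref{lem:cover} and~\ref{lem:fixed} then give $V\ge C_d$.
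\end{proof}

\section{Proof of Corollary~\ref{cor:grid}}\label{app:grid}

\textbf{Step 1: The grid protocol.} The protocol rounds without bias to a grid of spacing $\Delta$ in $[-1,1]$. With probability $\gamma$, it replaces the result by a uniform grid point. The server divides the sum by $1-\gamma$. A uniform grid point has second moment at least $1/3$. At the input $1-\Delta/2$, the variance per client is therefore at least
\[
\Delta^2/4+\gamma\big(1/3+(1-\Delta/2)^2\big).
\]
We may assume $\Delta,\gamma\to0$, since along any subsequence where either stays bounded away from zero the MSE is $\Omega(n)$.

Each grid point receives blanket mass $q\le\gamma\Delta/2$. Take distinct grid points $x,x',y$, a constant $s>s_0$, and $\varphi=s\mathbf 1_{\{x\}}-\lambda s\mathbf 1_{\{x'\}}$. Then $P_xe^\varphi-\lambda P_{x'}e^\varphi\to D(s)>0$. Lemma~\ref{lem:test} thus forces $nq\,(H(s)+H(-\lambda s))\ge(1-o(1))\Lambda$. Letting $s\downarrow s_0$ and using~\eqref{eq:HG}, we get $nq\,G(s_0)\ge(1-o(1))\Lambda$.

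Put $\kappa=\Lambda/(2nG(s_0))$. The variance per client is then at least
\[
(1-o(1))\left(\frac{\Delta^2}4+\frac{16\kappa}{3\Delta}\right)\ge(1-o(1))\cdot3\left(\frac{4\kappa}3\right)^{2/3}.
\]
This is the stated bound. By Theorem~\ref{thm:main}, the limiting ratio is
\begin{equation}\label{eq:ratio}
\frac{C_1}{3(4/3)^{2/3}}\left(\frac{2G(s_0)}{\Xi_1(\epsilon)}\right)^{2/3}.
\end{equation}

\textbf{Step 2: Small $\epsilon$.} For bounded $s$, we have $G(\epsilon s)=\epsilon^2(s-s^2)+O(\epsilon^3)$ and $D(\epsilon s)=\epsilon(2s-1)+O(\epsilon^2)$. Let $v_0(z)=(5-z^2)_+/8$. It satisfies $\int(z^2-1)v_0=0$ and $\int(v_0-v_0^2)=5\sqrt5/12$.

Lemma~\ref{lem:kernel} with $v=\epsilon v_0$ gives $\Xi_1\ge(5\sqrt5/12-o(1))\epsilon^2$. Conversely, \eqref{eq:lagr} with $\beta=\epsilon/4$ gives
\[
\Xi_1\le\int\big[G(u_{\epsilon/4})-\tfrac\epsilon4(z^2-1)u_{\epsilon/4}\big]=(5\sqrt5/12+o(1))\epsilon^2,
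\]
because $u_{\epsilon/4}/\epsilon\to v_0$ uniformly, with bounded supports. Also $2G(s_0)\sim\epsilon^2/2$, and the choice $\theta=1.15$ shows $C_1<2.8$. Hence~\eqref{eq:ratio} tends to a limit below $0.51$.

\textbf{Step 3: Large $\epsilon$.} Let $v=1$ on $|z|\le1/2$, let $v=1/\lambda$ on $1/2<|z|\le\lambda^{1/3}$, and let $v=0$ elsewhere. Then $\int(z^2-1)v\le-11/12+2/3<0$. Since $G(1)\ge1-e$ and $G(1/\lambda)\to1-1/e$, Lemma~\ref{lem:kernel} gives $\Xi_1=\Omega(\lambda^{1/3})$. As $G(s_0)\le1$, the ratio~\eqref{eq:ratio} is $O(\lambda^{-2/9})$. \qed

\section{Proofs for the Rate in Every Dimension}\label{app:rate}

In this appendix $c$, $C$ and all implied constants are universal. For large $L_0$, the hypotheses make $n$ and $\Lambda\ge\log n$ as large as we need. They also give $\epsilon\ge n^{-1/2}$, so $\delta/\epsilon\le\sqrt\delta$. We use four published results.

\begin{enumerate}[label=(F\arabic*)]
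\item \cite{fmt} If $\lambda_0\le n/(16\log(2/\delta))$, a $(\log\lambda_0)$-locally private randomizer is $(\epsilon',\delta)$-shuffle-private with $\epsilon'\le8\sqrt{\lambda_0\log(4/\delta)/n}+8\lambda_0/n$.
\item \cite{lv} For $N=2d$ there are $e_1,\dots,e_N\in\R^d$ with $\sum_je_je_j^\top=I$, such that every $x\in B$ equals $\sum_jy_je_j$ for some coefficients with $|y_j|\le C/\sqrt N$.
\item \cite{slud} If $0<q\le1/4$ and $k$ is an integer with $nq\le k\le n$, then $\Pr[\mathrm{Bin}(n,q)\ge k]\ge1-\Phi\big((k-nq)/\sqrt{nq(1-q)}\big)$, where $\Phi$ is the standard normal distribution function.
\item \cite{gl} Consider $n$ i.i.d.\ observations from a smooth model with parameter $\theta\in[-\frac12,\frac12]^d$. If the Fisher information of one observation has trace at most $J$ for all $\theta$, then every estimator satisfies $\sup_\theta\E|\hat\theta-\theta|^2\ge d^2/(nJ+4\pi^2d)$.
\end{enumerate}

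\subsection{Upper Bound in Theorem~\ref{thm:rate}}

The estimate $0$ has error at most $n^2$. Let $\lambda_0=L/1000$. By (F1), every $(\log\lambda_0)$-locally private randomizer is $(\epsilon,\delta)$-shuffle-private. Flat randomized response on $M$ labels is such a randomizer if it keeps the label with probability $p=(\lambda_0-1)/(\lambda_0-1+M)$ and otherwise draws a uniform label. Let $h=13\lambda_0^{-1/(d+2)}$.

\textbf{Case 1: $h\le1$.} Round each coordinate without bias to the lattice $(h/\sqrt d)\mathbb Z^d$. This moves the input by at most $h$. The labels are the lattice points of norm at most $2$, a symmetric set. Since $\vol(B)\le(2\pi e/d)^{d/2}$, their number satisfies
\[
M\le3^d\vol(B)(\sqrt d/h)^d\le(13/h)^d=\lambda_0^{d/(d+2)} .
\]
Hence $1-p\le M/\lambda_0\le h^2/169$. The reported point divided by $p$ is unbiased, with variance at most $(h^2+9(1-p))/p^2=O(L^{-2/(d+2)})$.

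\textbf{Case 2: $h>1$.} Here $\log L=O(d)$, so the target variance is $O(d/\log L)$. Let $k=\min\{\lfloor\log_2\lambda_0\rfloor,N\}$. Split the frame of (F2) into $m=\lceil N/k\rceil$ blocks of size $k$, padding with zero vectors.

The client picks a uniform block and rounds its coefficients without bias to $\pm C/\sqrt N$. It applies flat randomized response to the $2^k$ sign patterns, so $p\ge1/3$. It sends the block index and the resulting coefficients $\hat y_j$. The estimate $(m/p)\sum_j\hat y_je_j$, summed over the block, is unbiased. Its squared norm is at most $9m^2kC^2/N=O(d/\log L)$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:rate}}

\begin{lemma}\label{lem:sets}
Under the hypotheses of Theorem~\ref{thm:rate}, let $Q$ be $(\epsilon,\delta)$-shuffle-private. For $x,y\in B$ and a measurable set $S$, let $p=Q_x(S)$ and $q=Q_y(S)$. Then
\[
\text{(i) }\ p\le3nq+\delta,\qquad\qquad\text{(ii) }\ p\le C\sqrt{L(q+1/n)} .
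\]
\end{lemma}

\begin{proof}
Count the messages in $S$ on the datasets $(y,\dots,y,x)$ and $(y,\dots,y)$. The event that the count is positive gives (i), as in~\cite{cheu}.

For (ii), first suppose $q\ge1/n$. The bound is trivial if $p<5q$, so assume $p\ge5q$, and hence $q\le1/5$. The likelihood ratio of the two counts at $j$ is
\[
1+\frac{(j-nq)(p-q)}{nq(1-q)} .
\]
Let $\Delta=3\epsilon nq/(p-q)\le3n/4$ and $k=\lceil nq+\Delta\rceil\le n$. For $j\ge k$, the ratio is at least $1+3\epsilon\ge\lambda+\epsilon$. Privacy therefore gives $\Pr[\mathrm{Bin}(n,q)\ge k]\le\delta/\epsilon\le e^{-\Lambda/2}$.

By (F3) and $nq\ge1$, the same probability is at least $ce^{-z^2}$, where $z=2(\Delta/\sqrt{nq}+1)$. Since $\Lambda$ is large, $\Delta/\sqrt{nq}\ge c\sqrt\Lambda$. This rearranges to $p-q\le C\sqrt{Lq}$, and $p\le\frac54(p-q)$.

If $q<1/n$, also count each message outside $S$ independently, with the probability that raises $q$ to $1/n$. This does not decrease $p$, and the same argument applies.
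\end{proof}

\textbf{Step 1: $\MSE^*\ge c\,nL^{-2/(d+2)}$ for every $d$.} Let $v>\MSE^*/n$. Lemma~\ref{lem:reduce} gives a private randomizer $P$ with risk at most $v$. We show $v\ge cL^{-2/(d+2)}$, and may assume $v\le10^{-4}$.

The ball $B$ contains a ball of radius $1/4$ at distance $1/2$ from the origin. By a volume argument, that ball contains at least $(16\sqrt v)^{-d}$ points at mutual distance at least $4\sqrt v$. The open balls $S_x$ of radius $2\sqrt v$ around these points are disjoint and lie at distance at least $1/4$ from the origin.

Markov's inequality gives $P_x(S_x)\ge3/4$. Since $n/L\ge\Lambda$ is large, Lemma~\ref{lem:sets}(ii) gives $P_0(S_x)\ge c/L$. The risk at the origin therefore satisfies
\[
v\ge\frac1{16}\cdot\frac cL\cdot(16\sqrt v)^{-d},
\]
which is the claim. This proves the lower bound when $d\le K_0\log L$, for any fixed constant $K_0$.

\textbf{Step 2: Information in one message.} Let $Q$ be any private randomizer. Let $\xi\in\{\pm1\}^d$ have independent coordinates with mean $\theta\in[-\frac12,\frac12]^d$, and let the input be $X=\xi/\sqrt d$. Let $\bar Q$ be the law of the message $Z$. By averaging over $y$ and concavity, Lemma~\ref{lem:sets} also holds with $q=\bar Q(S)$.

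Fix a value $x$ of $X$, and let $p(s)=Q_x\{dQ_x/d\bar Q>e^s\}$. The same set has $\bar Q$-measure at most $e^{-s}p(s)$. We bound $p(s)$ in three ranges:
\begin{itemize}
\item For $s\le\log(6n)$, part (ii) gives $p(s)\le C\sqrt{Le^{-s}}$.
\item For $s\ge\log(6n)$, part (i) gives $p(s)\le2\delta$.
\item For $s\ge d\log4$, we have $p(s)=0$, because $\Pr[X=x]\ge4^{-d}$.
\end{itemize}
Since $\mathrm{KL}(Q_x\|\bar Q)\le\int_0^\infty p(s)\,ds$, averaging over $x$ yields
\[
I(\xi;Z)\le\log L+C+3d\delta .
\]

\textbf{Step 3: $d>K_0\log L$.} The $j$th coordinate of the score of $Z$ is $(\E[\xi_j\mid Z]-\theta_j)/(1-\theta_j^2)$. By Pinsker's inequality and the independence of the $\xi_j$, the Fisher information of $Z$ has trace at most
\[
\frac{16}9\sum_j\E\big(\E[\xi_j\mid Z]-\theta_j\big)^2\le\frac{32}9\sum_jI(\xi_j;Z)\le4I(\xi;Z).
\]
Give the clients i.i.d.\ copies of $X$ and let $\hat\theta=\sqrt d\,\hat s/n$. Using (F4) and $n\delta\le1$,
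\[
\frac{c\,d}{n\log L+d}\le\sup_\theta\frac{\E|\hat\theta-\theta|^2}d\le\frac{2\MSE}{n^2}+\frac2n .
\]
Thus $\MSE\ge c\min\{n^2,\,nd/\log L\}-n$. For large $K_0$ and $L_0$, the last term is absorbed by the first. Since $L^{2/(d+2)}-1\ge2\log L/(d+2)$, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

In this appendix let $r^2=1+2/d$ and $t=(\nu_d\lambda)^{-1/(d+2)}$. The ball of radius $r$ has volume $\nu_d$, and the uniform distribution on it has second moment one.

\textbf{Part 1: Upper bound.} Run Algorithm~\ref{alg} with this $t$, with $w=w_a$, and with the indicator of that ball in place of $u$. Output $Z/(1-\gamma)$. The utility calculation in Appendix~\ref{app:sbq} is unchanged, so the output is unbiased with variance at most $(C_d(a)+\tau)t^2$.

The density of $Y$ lies between $\rho$ and $\rho+f_x$. On its support, $f_x=\lambda t^2w(x)^{-d/2}$. Hence $f_x/\rho\le(1+o(1))\lambda/(1+\eta)\le\lambda-1$ for large $\epsilon$. All output densities then lie between $\rho$ and $\lambda\rho$, which proves local privacy.

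\textbf{Part 2: Lower bound.} Consider $\epsilon$-locally private randomizers that satisfy~\eqref{eq:risk} along a sequence $\epsilon\to\infty$. By Lemma~\ref{lem:fixed}, it suffices to verify the covering property.

Let $w$ be an envelope, $K\subset B$ an open cube, $K'\subset K$ a closed cube, and $W>\sup_Kw$. Put $h=t\sqrt W$ and $g_x(z)=(r^2-|z-x|^2/h^2)_+$. For large $\epsilon$, all $x\in K'$ and all $y\in B$,
\[
\lambda P_yg_x\ge P_xg_x=r^2-\sigma_{r\sqrt W}(x)/W\ge r^2-1 .
\]
For large $\epsilon$, each such $g_x$ is supported in $K$. Also $\int_{\R^d}g_x(z)\,dx=h^d\nu_d(r^2-1)$ for every $z$. Integrating over $x\in K'$ gives $\lambda h^d\nu_dP_y(K)\ge\vol(K')$, that is,
\[
t^{-2}P_y(K)\ge\vol(K')\,W^{-d/2}.
\]
Letting $K'\uparrow K$ and $W\downarrow\sup_Kw$ proves the covering property. \qed

\end{document}
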